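# On the Positional Information Needed by Floating-Point Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Under exact arithmetic, a transformer can compute arbitrary functions of a length-$n$ sequence only if essentially every position has its own positional vector. We show that round-off error removes almost all of this need. In any fixed floating-point format, down to eight bits, $\lceil\log_2 n\rceil+5$ distinct positional vectors suffice to represent every function of the sequence, at every length $n$. We also prove that $(1-o(1))\log_2 n/\beta$ vectors are necessary in a $\beta$-bit format, regardless of depth and width. Hence the optimal positional encoding carries $\log_2\log_2 n+O(1)$ bits per position, instead of $\log_2 n$. For wide formats, we improve the upper bound to $(1+o(1))\log_2 n/(\beta-15)$. Logarithmically many vectors also suffice under every summation order, once the mantissa and the exponent have order $\log\log n$ bits. Finally, for $p$ mantissa bits and $n\le 2^{p/2-4}$, we determine exactly which functions are representable with no positional encoding, with repeated tokens allowed.

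## 1 Introduction

Self-attention treats its input as an unordered collection, so order is supplied by attaching a vector to each position (Vaswani et al., 2017). Under exact arithmetic, these vectors must be essentially all different. If two positions carry the same vector, then exchanging their tokens changes nothing at any other position. Universality theorems accordingly give each position its own vector (Yun et al., 2020). A recent low-precision construction for copying likewise gives each offset its own fingerprint, spread over many coordinates (Guo et al., 2026).

Networks that run on computers obey different rules. Feed-forward networks under floating-point arithmetic can represent arbitrary floating-point functions (Park et al., 2024; Hwang et al., 2025), under any summation order (Park et al., 2026b). Park et al. (2026a) began the corresponding study of transformers and found two opposite effects of round-off.

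First, if the tokens are pairwise distinct, non-associativity reveals their order, up to exchanging the first two. Second, sums of repeated tokens saturate. With $p$ mantissa bits, even some permutation-equivariant functions cannot be represented once $n\ge9\cdot2^p$. To restore universality, they append the position index to each token, which again uses $n$ different positional vectors. Their work leaves open how much order round-off can reveal when tokens repeat.

### 1.1 Contributions

We study the following two questions in the model of Park et al. (2026a).

- How many different positional vectors does a floating-point transformer need in order to compute every function of its input sequence?
- Which functions can it represent with no positional vectors, when tokens may repeat?

We call the positional vectors *labels*. The answer to the first question is $\Theta(\log n)$ for every fixed format (Theorems 1 and 2), whereas exact arithmetic requires at least $n-1$. For example, in the 8-bit format E4M3, the impossibility result above starts at $n=72$. We show that 25 labels suffice in this format for $n=2^{20}$, and that a single extra 8-bit coordinate suffices for every $n\le2^{234}$.

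We also determine the dependence on the format. In wide formats, each additional label multiplies the attainable length by $2^{\beta-O(1)}$, where $\beta$ is the number of bits in a float (Theorem 3). The logarithmic bound does not rely on left-to-right summation, and holds for every summation tree under mild conditions on the format (Theorem 4).

For the second question, Park et al. (2026a) identified two necessary conditions. We prove that they are also sufficient for $n\le2^{p/2-4}$ (Theorem 5).

Our proofs build on several known ideas. Li et al. (2024) viewed a rounded left-to-right sum as an order-preserving finite automaton. Nowak et al. (2026) used this view to analyze causally masked transformers, and observed that a head with a saturated softmax denominator can act as a resettable memory. In semigroup theory, it is known that a fixed finite monoid can distinguish doubly exponentially many words over $k$ letters (Seif, 2008). Rounding to a grid by adding and subtracting a large constant is a standard device (Muller et al., 2018).

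### 1.2 Organization

Section 2 fixes the model, and Section 3 states the results. Section 4 discusses their consequences and scope. Section 5 gives the proofs, with two arithmetic lemmas proved in Appendix A. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $X=[\mathbf x_1,\dots,\mathbf x_n]$ for a matrix with columns $\mathbf x_i$, which we call tokens. We always assume $n\ge2$. The map $\pi$ exchanges the first two columns of a matrix, or the first two letters of a word.

A function $f$ is *$\pi$-equivariant* if $f(\pi X)=\pi f(X)$ for all $X$. It *preserves equality* if columns $i$ and $j$ of $f(X)$ agree whenever $\mathbf x_i=\mathbf x_j$.

### 2.2 Floating-point arithmetic

Let $\mathbb F$ be the set of finite IEEE 754 numbers with $p$ mantissa bits and $q$ exponent bits, including subnormals. Let $\overline{\mathbb F}=\mathbb F\cup\{\pm\infty,\mathrm{NaN}\}$ and $\beta=p+q+1$, so that $|\overline{\mathbb F}|\le2^\beta$. The exponents range from $e_{\min}=2-2^{q-1}$ to $e_{\max}=2^{q-1}-1$, and the least positive float is $\omega=2^{e_{\min}-p}$. Rounding to nearest with ties to even is denoted by $\lceil\cdot\rfloor$, and the rounded operations by $\oplus,\ominus,\otimes,\oslash$.

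We adopt the standing condition of Park et al. (2026a). It holds for E4M3, E5M2, bfloat16, and half, single and double precision.

**Condition 1.** $2\le p\le2^{q-1}-3$.

It implies $e_{\max}\ge p+2$, $e_{\min}\le-p-1$ and $\omega\le2^{-2p-1}$.

We often compute without exponent limits. Put
$$L=2^{p+1},\qquad \mathbb G=\{j2^e: j,e\in\mathbb Z,\ |j|\le L\}.$$
In $[2^{p+i},2^{p+i+1}]$, the elements of $\mathbb G$ are the multiples of $2^i$, and ties go to even multiples. Rounding to $\mathbb G$ is monotone and commutes with scaling by powers of two. On elements of $\mathbb F$, addition in $\mathbb G$ agrees with addition in $\mathbb F$ unless there is an overflow.

We use three standard facts.

- **(F1)** For $s,z\in\mathbb G$, we have $|(s\oplus z)-(s+z)|\le\min\{|z|,\,2^{-p-1}|s+z|\}$.
- **(F2)** If $s,z\in\mathbb G$ and $|z|<2^{-p-2}|s|$, then $s\oplus z=s$. We say that $z$ is *absorbed*.
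- **(F3)** If $y\in\mathbb F$ and a real number $y'$ does not overflow, then $|\lceil y'\rfloor-y|\le2|y'-y|$. In particular, if $\alpha\in\mathbb F$ and $y/\alpha$ is in the normal range, then $V=\lceil y/\alpha\rfloor$ satisfies $|V\otimes\alpha-y|\le2^{-p}|y|$.

### 2.3 Floating-point transformer

We use the model of Park et al. (2026a). A *floating-point transformer* consists of a column-wise affine input map, any number of blocks, and a column-wise affine output map. Each block is an attention layer
$$Z\mapsto Z\oplus\Big(\bigoplus_{l}W^O_l\otimes\Big((W^V_l\otimes Z)\otimes\sigma\big((W^K_l\otimes Z)^\top\otimes(W^Q_l\otimes Z)\big)\Big)\Big),$$
followed by a column-wise residual ReLU network with one hidden layer. The softmax $\sigma$ acts on each column $\mathbf s$, with $s_*=\max_j s_j$, by
$$\sigma(\mathbf s)_i=\lceil\exp(s_i\ominus s_*)\rfloor\oslash\bigoplus_{j=1}^n\lceil\exp(s_j\ominus s_*)\rfloor .$$
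All parameters lie in $\mathbb F$, and there is no mask. All sums, including those in matrix products, are evaluated from left to right.

A *labeling with $k$ labels* is a sequence $\ell\in[k]^n$. Fix distinct floating-point vectors $\mathbf p_1,\dots,\mathbf p_k$, and let $X^\ell$ be the matrix with columns $(\mathbf x_i,\mathbf p_{\ell_i})$. The choice of these vectors will not matter. If $k\le|\mathbb F|$, they can be scalars.

**Definition 1.** A labeling $\ell$ is *universal* if, for all $d_{\rm in},d_{\rm out}$ and every $f^*:\mathbb F^{d_{\rm in}\times n}\to\mathbb F^{d_{\rm out}}$, there is a floating-point transformer $f$ such that the last column of $f(X^\ell)$ equals $f^*(X)$ for all $X$. We write $\kappa(n)$ for the least number of labels in a universal labeling.

This is the form of universality needed for classification and next-token prediction. Section 4.1 treats sequence-valued targets.

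We also consider other summation orders. Let $T$ be a rooted tree in which each internal node has two children and the leaves are $1,\dots,n$ in any order. We write $\kappa_T(n)$ for the analogue of $\kappa(n)$ when all sums over positions are evaluated along $T$.

## 3 Main results

Under exact arithmetic, the positions $1,\dots,n-1$ must all have different labels, by the exchange argument in Section 1. We compare our bounds with this baseline.

### 3.1 Logarithmically many labels suffice

**Theorem 1.** *For every $n$,*
$$\kappa(n)\le\lceil\log_2n\rceil+5 .$$
*If $p\ge3$, then $\kappa(n)\le3$ for $n\le2^{p+1}$, and $\kappa(n)=2$ for $3\le n\le2^p+1$. In the last case, it suffices to mark the first position.*

The first bound does not depend on the format. Thus low precision puts no limit on the length at which a transformer can be universal with very few labels.

The idea is to cut the sequence into short blocks, each of which spells its own address as a set of labels. The attention accumulator is kept on the three numbers $L-2,L-1,L$. There, the ties-to-even rule makes it reject every block with a wrong address and remember a block with the right one. The proof is in Section 5.2.

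### 3.2 Logarithmically many labels are necessary

**Theorem 2.** *For every $n$ and every summation tree $T$, including the left-to-right order,*
$$\kappa_T(n)\ge\frac{\log_2n-\log_2\log_2n}{\beta}-2 .$$

Theorems 1 and 2 give $\log_2\kappa(n)=\log_2\log_2n+O(1)$ for each format. Theorem 2 places no restriction on depth or width. We prove it in Section 5.3 by counting the sums that attention can form.

The two bounds differ by a factor of about $\beta$. The next theorem shows that, for wide formats, the lower bound has the right dependence on the format.

**Theorem 3.** *Suppose that $q+8\le p\le2^{q-2}$, as in single, double and quadruple precision. Then, for every $n$ and every integer $0\le r\le q-3$,*
$$\kappa(n)\le\frac{\log_2n}{p+r-11}+300\cdot2^r .$$

For these formats, taking $r=0$ gives
$$\kappa(n)=\Theta\Big(1+\frac{\log n}{p}\Big)$$
with absolute constants. Taking $r=q-3$ gives, for a fixed format and $n\to\infty$,
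$$(1-o(1))\frac{\log_2n}{\beta}\le\kappa(n)\le(1+o(1))\frac{\log_2n}{\beta-15}.$$

The construction assigns one label to each digit of an address. A digit ranges over a constant fraction of $2^\beta$ values, and is spelled in unary with labels shared by all digits. The main difficulty is that the positions used for this spelling also hold tokens, which must be recovered too. The proof is in Section 5.4.

### 3.3 The logarithmic bound holds for every summation order

Parallel hardware rarely sums from left to right. In a general summation tree, there is no single accumulator to use as an automaton. The same order of growth nevertheless holds.

**Theorem 4.** *There is an absolute constant $c$ with the following property. If $\lceil\log_2n\rceil\le\min\{2^{p/2-3},\,2^{q-2}-1\}$, then $\kappa_T(n)\le c\log_2n$ for every summation tree $T$.*

The hypothesis asks for only $O(\log\log n)$ bits. In single precision, it covers all $n\le2^{63}$. In the proof (Section 5.5), we cover the tree by small address-checking gadgets and split them into 13 families of disjoint gadgets.

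### 3.4 Without labels, the two known obstructions are the only ones

Every floating-point transformer is $\pi$-equivariant and preserves equality (Park et al., 2026a, Theorems 4 and 5). We prove the converse for lengths exponential in the precision.

**Theorem 5.** *Let $n\le2^{p/2-4}$. A function $f^*:\mathbb F^{d_{\rm in}\times n}\to\mathbb F^{d_{\rm out}\times n}$ is a floating-point transformer if and only if it is $\pi$-equivariant and preserves equality.*

In this range, which is $n\le2^{22}$ in double precision, Theorem 5 removes the distinct-token hypothesis from Theorem 1 of Park et al. (2026a). By their Theorem 2, the characterization fails for $n\ge9\cdot2^p$.

Consider two sequences that differ somewhere. We create a rounding discrepancy by letting the running sum cross a power of two at their first difference. Each later crossing of a power of two could erase this discrepancy. We arrange that each such crossing follows an odd number of large summands, so that one bit of the large summand can be chosen to preserve it. The proof is in Section 5.6.

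## 4 Discussions

### 4.1 Sequence-to-sequence functions

With the labelings of Theorems 1, 3 and 4, one attention layer delivers the entire input to every column. Lemmas 7 and 10 below therefore give a complete description of the representable functions. A function $f^*:\mathbb F^{d_{\rm in}\times n}\to\mathbb F^{d_{\rm out}\times n}$ has the form $X\mapsto f(X^\ell)$ if and only if columns $i$ and $j$ of $f^*(X)$ agree whenever $\mathbf x_i=\mathbf x_j$ and $\ell_i=\ell_j$.

### 4.2 Size and scope of the constructions

Each construction has only one attention layer with nonzero weights. In Theorem 1 with $n\ge2^{p+1}$, one scalar head reads any prescribed bit at any prescribed position. The column-wise networks are lookup tables and can be very large. The constant $c$ from our proof of Theorem 4 is also large, and the labeling there depends on $T$.

Our results concern representability, and we make no claim that training finds these weights. The lower bound uses the absence of a mask. We do not determine the largest length at which Theorem 5 holds, which lies between $\lfloor2^{p/2-4}\rfloor$ and $9\cdot2^p$.

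## 5 Proofs

### 5.1 From sums to transformers

We use the following result on column-wise maps.

**Lemma 6** (Park et al., 2026a, Lemma 10). *Let $\psi:\mathbb F^{d_1}\to\mathbb F^{d_2}$ be any function. For any number and size of heads, and for all sufficiently large hidden dimensions, some composition of blocks maps each zero-padded column $\mathbf z$ to the zero-padded column $\psi(\mathbf z)$.*

The attention layers in their construction have zero weights.

A *probe* is a function of $Z=[\mathbf z_1,\dots,\mathbf z_n]$ of the form
$$P(Z)=\bigoplus_{i=1}^nV(\mathbf z_i)\otimes\sigma\big(s(\mathbf z_1),\dots,s(\mathbf z_n)\big)_i$$
that is finite on all inputs under consideration. Here the *score* $s$ and the *value* $V$ are arbitrary maps from columns to $\mathbb F$.

**Lemma 7.** *Let $P_1,\dots,P_h$ be probes. If the $i$-th column of $f^*(Z)$ is a fixed function of $(\mathbf z_i,P_1(Z),\dots,P_h(Z))$, then $f^*$ is represented by a floating-point transformer.*

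*Proof.* By Lemma 6, we append to each column the constant $1$ and all scores and values. We then apply an attention layer with $h$ scalar heads. Head $l$ uses the query $1$, takes its key and value from $P_l$, and writes into a fresh zero coordinate. In this layer, each sum over coordinates or heads has at most one nonzero term. Hence every column receives $P_1(Z),\dots,P_h(Z)$ exactly. A second use of Lemma 6 produces the output. ∎

Given a labeling, call position $j$ *readable* if, for every $\chi:\mathbb F^{d_{\rm in}}\to\{0,1\}$, the bit $\chi(\mathbf x_j)$ is determined by the values of probes at $X^\ell$. There are finitely many probes, so by Lemma 7 **a labeling is universal if all positions are readable**. A position whose label occurs nowhere else is readable: use zero scores, the value $\chi$ on that label, and the value $0$ elsewhere.

For a map $v$ on columns, put $S_v(Z)=\bigoplus_{i=1}^nv(\mathbf z_i)$. We call $v(\mathbf z_i)$ the *summand* at position $i$. Note that it may depend on the token and the label, but not otherwise on $i$.

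**Lemma 8.** *Consider left-to-right summation with $n\ge L$. Let $v$ take values in $\mathbb G\cap\frac12\mathbb Z$, and compute $S_v$ in $\mathbb G$. If all summands and partial sums have magnitude at most $2^{2^q-5}$, then $2\omega S_v$ is a probe.*

*Proof.* With zero scores, the softmax denominator saturates at $L$, so every weight is $1/L$. Take $V=2\omega Lv$. Its values are multiples of $\omega$ in $\mathbb G$ of magnitude at most $2^{e_{\max}}$, so they lie in $\mathbb F$. The products $2\omega v$ are exact, and no addition overflows. ∎

By Condition 1, the bound $2^{2^q-5}$ is at least $2^{2p+1}$. The next lemma reads a stretch of tokens that may all have the same label.

**Lemma 9.** *Let $1\le z\le m\le2^p$, and let $y_1,\dots,y_m\in\mathbb G$ lie in $(\frac12,1)\cup(1,\frac32)$. Then*
$$(L-z+1)\oplus y_1\oplus\dots\oplus y_m=L+2N_z,\qquad\text{where } N_z=|\{i\ge z:y_i>1\}| .$$

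*Proof.* From an integer $s\in[2^p,L-1]$, adding any $y_i$ leads to $s+1$. Hence the sum is $L$ after $z-1$ steps. From an even $s\in[L,2L-2]$, adding $y_i$ leads to $s+2$ if $y_i>1$, and to $s$ otherwise. ∎

The difference $N_z-N_{z+1}$, with $N_{m+1}=0$, tells whether $y_z>1$.

### 5.2 Proof of Theorem 1

**Short sequences.** Let $p\ge3$ and $n\le L$. Give the first position its own label. Split the other positions into at most two groups of size at most $2^p$, with one label per group. One group is enough if $n\le2^p+1$.

Use the score $0$ at the first position and $-(p+1)$ elsewhere. The number $\alpha=\lceil\exp(-p-1)\rfloor$ lies in $[2^{-2p-1},2^{-p-1}]$. Thus the denominator is $1$, and the weights are $1,\alpha,\dots,\alpha$.

Give the first position the value $(L-z+1)/L$. On one group, use (F3) to aim at the product $3/(4L)$ when $\chi=0$, and at $5/(4L)$ when $\chi=1$. The error is below $1/(4L)$ because $p\ge3$. Give the other group the value $0$. By Lemma 9, scaled by $1/L$, every position in the chosen group is readable.

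This proves the two upper bounds for short sequences. For $n\ge3$, one label is not enough, by $\pi$-equivariance. If $p=2$ and $n<L=8$, then distinct labels already meet the first bound of the theorem.

**Long sequences.** Let $n\ge L$, $d=\lceil\log_2n\rceil$ and $w=\lfloor d/2\rfloor$. Write $n-1=N(w+2)+r$ with $0\le r\le w+1$. Since $\binom dw\ge2^d/\sqrt{2d+2}\ge2^d/(w+2)$, there are $N$ distinct subsets of $[d]$ of size $w$.

The first position has its own label. It is followed by one *block* for each of these subsets. The block of a set $A$ consists of the label $\langle$, the elements of $A$, and the label $\rangle$.

If $r\ge3$, we end with the block of $\{*\}\cup[r-3]$, where $*$ is a new label. If $r\le2$, the remaining positions get their own labels. This uses at most $d+5$ labels, and no block's set is contained in another's.

Let position $j$ lie in the block of $A$, and let $\#$ be a bracket label other than $\ell_j$. We assign the following summands.

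- The first position gets $L-1$ if $\#$ is $\rangle$, and $L-2$ if $\#$ is $\langle$.
- The label $\#$ gets $1$.
- The labels in $([d]\cup\{*\})\setminus A$ get $-\frac12$.
- A column with label $\ell_j$ and $\chi=0$ gets $-\frac12$.
- All other columns get $0$.

By the ties-to-even rule, the additions act as follows.

| $s$ | $L-2$ | $L-1$ | $L$ |
|---|---|---|---|
| $s\oplus(-\frac12)$ | $L-2$ | $L-2$ | $L$ |
| $s\oplus1$ | $L-1$ | $L$ | $L$ |

Call a block *clean* if none of its summands is $-\frac12$. Only the block of $A$ can be clean, and it is clean exactly when $\chi(\mathbf x_j)=1$.

Suppose that a block is entered at the starting value. If it is not clean, it is left at the starting value. If it is clean, it is left one higher. In the latter case, the sum is either $L$ already, or becomes $L$ at the opening bracket of the next block, if there is one. It then stays at $L$.

So $S_v$ exceeds the starting value if and only if $\chi(\mathbf x_j)=1$. By Lemma 8, position $j$ is readable. ∎

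### 5.3 Proof of Theorem 2

**Lemma 10.** *Fix a summation tree. Let $Z,Z'$ have columns in a set $\mathcal A$, and suppose that $S_v(Z)=S_v(Z')$ for all $v:\mathcal A\to\overline{\mathbb F}$. Then, for every floating-point transformer $f$, there is a map $\phi$ on $\mathcal A$ such that $f(Z)$ and $f(Z')$ are obtained by applying $\phi$ to the columns of $Z$ and $Z'$.*

*Proof.* Taking $v=\infty$ at one element of $\mathcal A$ and $v=0$ elsewhere shows that the same elements occur in $Z$ and $Z'$.

We prove the assertion for the hidden states, by induction on the layers. Column-wise maps preserve it. Consider a head, and a query position whose input column is $\mathbf a\in\mathcal A$.

By induction, the score of position $i$ is the same function of the $i$-th input column for both inputs. The maximal scores therefore agree. The denominators agree because they are $S_v(Z)$ and $S_v(Z')$ for a single $v$. Hence the weights, and the weighted values, are again the same function of the input column. Each output coordinate of the head is thus of the form $S_v$. It depends on $\mathbf a$ and is the same for both inputs. ∎

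Let $\ell$ be universal with $k$ labels. Some label occupies a set $J\subset[n-1]$ with $|J|\ge(n-1)/k$. Consider the $2^{|J|}$ inputs $X\in\{0,1\}^{1\times n}$ that vanish outside $J$. The matrices $X^\ell$ have the same last column, and their columns lie in a set $\mathcal A$ of size at most $k+1$.

By universality and Lemma 10, the lists $(S_v(X^\ell))_{v:\mathcal A\to\overline{\mathbb F}}$ are pairwise different. Each list has at most $2^{\beta(k+1)}$ entries of $\beta$ bits. Hence $|J|\le\beta2^{\beta(k+1)}$, and
$$n/2\le n-1\le k\beta\,2^{\beta(k+1)} .$$
If $k\beta>\log_2n$, the theorem holds trivially. Otherwise, taking logarithms gives $\beta(k+1)\ge\log_2n-\log_2\log_2n-1$, which implies the bound. ∎

### 5.4 Proof of Theorem 3

By Theorem 1, we may assume $n\ge L$. Put
$$M=2^{p-10},\qquad E=2^r,\qquad u=2^{p+E-2},\qquad\Gamma=2^{p-2}u=256Mu .$$
The hypotheses give $p\ge14$, $E\le M/2$ and $3p+E+2\le2^q$. All summands below lie in $\mathbb G\cap\frac12\mathbb Z$. They and all partial sums have magnitude at most $L\Gamma=2^{3p+E-3}$. So Lemma 8 applies, and we compute in $\mathbb G$.

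A *program* is a fixed list of summands. It acts on the running sum by adding them in order. The following lemma is proved in Appendix A.1.

**Lemma 11.** *The following programs exist, within the bounds just stated.*

1. *FLOOR has three summands. It maps each multiple $s$ of $u$ with $|s|\le2\Gamma$ to the largest multiple of $\Gamma/4$ not exceeding $s$.*
2. *SIGN has at most $12+E$ summands. It maps $s\in\mathbb G$ to $\Gamma\lfloor s/\Gamma\rfloor$ if $s$ is an integer in $[-\Gamma,\Gamma/4]$, or a multiple of $\Gamma/4$ with $|s|\le2\Gamma$.*
3. *RESET has three summands. It maps $-\Gamma,0,\Gamma$ to $0,\Gamma,\Gamma$, respectively.*

The running sum $-\Gamma$ will mean that the current block has failed a test. The sum $0$ will mean that it has not failed so far. The sum $\Gamma$ will mean that some block has passed all of its tests.

**Addresses.** A *digit* is a number $j2^e$ with integers $M<j\le2M$ and $1\le e\le E$. There are $ME$ digits, all at most $u/128$. Any digit smaller than $j2^e$ is at most $(j-1)2^e$.

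Let $d=1+\lceil\log_2n/(p+r-11)\rceil$. Group the $d$-tuples of digits by the sum of their ranks in the ordered set of digits. We call the tuples in a largest group *addresses*. Their number is at least
$$(ME)^{d-1}/d\ge(ME/2)^{d-1}\ge n.$$
If $\mathbf y'\ne\mathbf y$ are addresses, then $y'_i<y_i$ for some $i$.

**The labeling.** A *cell* with index $i\in[d]$ and digit $j2^e$ consists of the following parts, in order:

1. a *front field* of $16+E$ positions;
2. $j$ positions with label $\mu_e$;
3. one position with label $\nu_e$;
4. one position with label $\lambda_i$;
5. some positions with a filler label;
6. a *back field* of $16+E$ positions.

The positions of the two fields have pairwise different labels. We call all labels other than the $\lambda_i$ *auxiliary*. By adjusting the filler, a cell can be given any length in $[8M,16M]$.

The *block* of an address $\mathbf y$ contains, for $i=1,\dots,d$ in turn, three cells with index $i$ and digit $y_i$. These three cells have *types* $1,2,3$. The sequence consists of $\lfloor n/(24dM)\rfloor$ blocks with distinct addresses, with the fillers chosen to make the total length $n$. This is possible because $n\ge24dM$. Indeed, $d\le7+\log_2(n/L)\le7n/L$.

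We use eight disjoint copies of the auxiliary labels. The first and the last cell of the whole sequence each have their own copy, and also their own copy of their $\lambda$ label. For the other cells, the copy is determined by the type and by whether $i=d$. The number of labels is at most
$$d+2+8(33+4E)\le\frac{\log_2n}{p+r-11}+300E .$$

In each of the two end cells, the first position has a unique label. The other positions of that cell are readable by Lemma 9, scaled by $4$, with all summands outside the cell set to zero. It remains to read a position in any other cell $K$. Summands that we do not specify are zero.

**Comparing cells.** Fix a target address $\mathbf y$ with $y_i=j_i2^{e_i}$. A position with label $\lambda_i$, or its copy, gets the summand $-y_i$ if we *mark* it, and $-y_i+2^{e_i-1}$ otherwise.

In a *comparing cell*, the label $\mu_e$ gets $2^e$, and the back field starts with SIGN. The cell is *lenient* if $\nu_e$ gets $0$, and *strict* if $\nu_e$ gets $-2^{e-1}$. Let $s$ be the sum after the front field.

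Suppose that $s$ is a nonzero multiple of $\Gamma/4$. Then parts 2–5 are absorbed, since $u/128<2^{-p-2}\Gamma/4$. So the cell maps
$$\Gamma/4\mapsto0,\qquad\{-\Gamma,-3\Gamma/4\}\mapsto-\Gamma,\qquad\{\Gamma,5\Gamma/4\}\mapsto\Gamma .$$

Suppose that $s=0$. Then parts 2 and 3 are added exactly. Part 4 gives an integer of magnitude at most $u/128$, with the sign of the exact sum. So the cell ends at $-\Gamma$ if that sum is negative, in which case we say that it *fails*. Otherwise, it ends at $0$. For a cell with index $i$ and $s=0$, we get two rules.

- A lenient cell fails if and only if its digit is smaller than $y_i$.
- A strict cell with digit $y_i$ fails if and only if its $\lambda_i$ position is marked.

In both cases below, every block has a lenient cell of each index. We place RESET right after SIGN in the last comparing cell of each block. A block whose address is not $\mathbf y$ then leads from $0$ through $-\Gamma$ back to $0$. Every block preserves $\Gamma$.

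**Reading the $\lambda_i$ position of $K$.** Let $\mathbf y$ be the address of the block of $K$. Make the cells of the type of $K$ strict and all others lenient. Mark exactly the columns with label $\lambda_i$ and $\chi=0$.

In the target block, only $K$ can fail. It fails exactly when its $\lambda_i$ position has $\chi=0$. So the final sum is $\Gamma$ times the desired bit.

**Reading the $z$-th auxiliary position of $K$.** Let $K$ have type $\tau$, and let $K'$ be the next cell. Let $\mathbf y$ be the address of the block of $K'$, and mark all $\lambda$ positions with the index of $K'$.

Call the cells of type $\tau$ *data cells*. Make those of type $\tau+1$ strict and those of type $\tau+2$ lenient, with types taken modulo $3$. Fix an integer $\vartheta\in[0,16M]$, put $W=(L-z+1)u$, and assign the following summands.

- The last position before each data cell gets $W$.
- Each auxiliary position of a data cell gets $5u/4$ if $\chi=1$, and $3u/4$ otherwise.
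- The front field after each data cell contains $-W$, then $\Gamma/4-(z-1+2\vartheta)u$, then FLOOR.

There is an exception at each end. If the first cell of the sequence is a data cell, its first summand is $W$ and its other summands are zero. If the last cell is a data cell, its first summand is $-W$ and its other summands are zero.

Suppose that the sum is $s\in\{0,\pm\Gamma\}$ before $W$ is added. Adding $W$ causes an error of at most $u$. Within the data cell, the sum stays in $[2^pu,2^{p+2}u]$. Hence each auxiliary position adds $0$, $u$ or $2u$, and the $\lambda$ position is absorbed. After $-W$ is added, the sum is exactly $s+\delta u$ for an integer $\delta\in[-1,32M+1]$.

Since $|\delta-(z-1+2\vartheta)|<64M=\Gamma/(4u)$, the front field ends at
$$\begin{cases}s+\Gamma/4&\text{if }\delta\ge z-1+2\vartheta,\\ s&\text{otherwise.}\end{cases}$$
So the only effect of a data cell is that it may prevent the following strict cell from failing.

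In the target block, only $K'$ can fail, so $s=0$ at $K$. Lemma 9 gives $\delta=z-1+2N_z$, where $N_z$ counts the auxiliary positions of $K$ from the $z$-th on that have $\chi=1$. Thus $K'$ fails if and only if $N_z<\vartheta$.

The final sum is $0$ in that case, and within $u$ of $\Gamma$ otherwise. Varying $\vartheta$ determines $N_z$. Varying $z$ then determines the desired bit $N_z-N_{z+1}$. Hence all positions are readable. ∎

### 5.5 Proof of Theorem 4

Let $m=\lceil\log_2n\rceil$. The hypothesis gives $2^p\ge64m^2$ and $2m\le-e_{\min}$.

**Clusters.** Repeatedly choose a lowest node of $T$ whose subtree has at least $m$ unassigned leaves. Make these leaves a *cluster*, and call the node its *top*. Each cluster has between $m$ and $2m-1$ leaves.

The *region* of a cluster is the union of the paths from its leaves to its top. Regions are disjoint, because no later cluster has a leaf below an earlier top.

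Fewer than $m$ leaves stay unassigned, and at most three tops have no grandparent. We discard those clusters. Their leaves and the unassigned leaves, fewer than $7m$ in all, get their own labels. Each remaining cluster gets a distinct address in $\{0,1\}^m$, and its leaves are numbered by *slots* $1,2,\dots$.

**Gadgets.** For a node $x$, let $P(x)$ be the path that starts at $x$, goes to its left child, and then follows right children to a leaf. If $x$ is a leaf, let $P(x)=\{x\}$. Each node $y$ lies on $P(y)$ and on at most one other such path.

Consider a cluster with top $t$. Let $t'$ and $t''$ be the parent and the grandparent of $t$, and let $x_+$ and $x_-$ be the siblings of $t$ and $t'$. The *gadget* of the cluster consists of its region, the nodes $t'$ and $t''$, and the paths $P(x_+)$ and $P(x_-)$. It is a connected set of nodes with root $t''$. The leaves at the ends of the two paths are its *positive* and *negative helpers*.

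A node lies in at most one region. It serves as $t'$ at most twice, and as $t''$ at most four times. Each path $P(x)$ is used at most three times. So each node lies in at most $1+2+4+6=13$ gadgets.

Order the gadgets by increasing depth of their roots. An earlier gadget that meets a given gadget must contain its root. Hence greedy coloring uses at most 13 colors, with gadgets of the same color disjoint.

The label of a cluster leaf records the color of its cluster, its slot, and, if the slot is at most $m$, the corresponding bit of the address. Each label also records, for each color, whether the leaf is a positive helper, a negative helper, or neither. This uses $O(m)$ labels.

**Summands.** Let $G\in[4m,8m)$ be a power of two, and let $C=3\cdot2^{p-1}G$. Let position $j$ belong to a cluster $K$ of color $\gamma$.

Call a leaf in a cluster of color $\gamma$ *wrong* if its address bit differs from that of $K$ in the same slot, or if it has the slot of $j$ and $\chi=0$. We aim at the following summands.

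- In clusters of color $\gamma$, wrong leaves get $-2$ and other leaves get $0$. We add $G/2+1$ to the summand in slot $1$.
- Positive and negative helpers of color $\gamma$ get $C$ and $-C$.
- All other leaves get $0$.

These rules do not conflict, since a helper of color $\gamma$ lies in no cluster of that color.

To realize the summands, use zero scores. By (F1), the computed sum of $n$ ones is at most $n^2$, since $n_1^2+2n_2^2\le(n_1+n_2)^2$ for $n_2\le n_1$. So the common weight $\alpha$ lies in $[2^{-2m},1]$. In particular, Lemmas 6 and 7 still apply, and leaves with their own labels are readable.

Let $\theta\in(\alpha/(2G),\alpha/G]$ be a power of two. Then $\theta\ge\omega$. For each nonzero intended summand $y$, we have $\theta y\in\mathbb F$, and $\theta y/\alpha$ is in the normal range. By (F3), we can realize $\theta y$ with relative error at most $2^{-p}$.

From now on, we divide all numbers by $\theta$. The helpers hold $\pm\tilde C$ for some $\tilde C$ with $|\tilde C-C|<2G$. The floats near $C$ are exactly the multiples of $G$, so $\tilde C$ is one of them. Nothing below overflows.

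**Evaluation.** We consider only gadgets of color $\gamma$. Call a node *plain* if it lies in no gadget or is the root of one. We claim that a plain node has the value $G\chi(\mathbf x_j)$ if its subtree contains the gadget of $K$, and the value $0$ otherwise.

We use induction from the leaves. The claim is immediate at a node outside all gadgets, because its children are plain. Now consider a gadget. The nodes that feed into it from outside are plain. At most one of them has the value $G$, and the others have the value $0$.

The value at $t$ is therefore a sum of at most $2m$ nonzero terms, whose intended magnitudes total at most $3G$. By (F1), its total error is at most
$$3G2^{-p}+(2m-1)\cdot4G\,2^{-p-1}\le40m^22^{-p}<1 .$$
The intended sum over the cluster's own leaves is $G/2+1$ if no leaf is wrong. Otherwise, it lies in $[-G/2+3,\,G/2-1]$.

The additions along $P(x_\pm)$ are exact. The addition at $t'$ rounds to the nearest multiple of $G$. It therefore replaces the cluster's own contribution by $G$ if no leaf is wrong, and by $0$ otherwise. It keeps any $G$ received from outside. The addition at $t''$ cancels $\tilde C$ exactly.

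A cluster has no wrong leaf exactly when it is $K$ and $\chi(\mathbf x_j)=1$. This proves the claim. The root of $T$ is plain, so position $j$ is readable. ∎

### 5.6 Proof of Theorem 5

Necessity is due to Park et al. (2026a). Suppose that $f^*$ is $\pi$-equivariant and preserves equality. Then its $i$-th output column is a fixed function of $\mathbf x_i$ and the set $\{X,\pi X\}$. By Lemma 7, it suffices to separate $X$ from each $X'\notin\{X,\pi X\}$ by a probe.

Either $X$ and $X'$ differ at some position $i\ge3$, or their first two columns differ as multisets. In both cases, the indicator of a suitable token turns them into words $\mathbf w,\mathbf w'\in\{\mathtt a,\mathtt b\}^n$ with $\mathbf w'\notin\{\mathbf w,\pi\mathbf w\}$.

If the words have different numbers of $\mathtt b$'s, use zero scores, the value $1$ on $\mathtt b$, and the value $0$ on $\mathtt a$. This separates them, because the computed sum of $j\le2^{p-1}$ copies of a positive number is strictly increasing in $j$.

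Otherwise, $n\ge3$ and hence $p\ge12$. We use the following lemma, which is proved in Appendix A.2.

**Lemma 12.** *Let $n\le2^{p/2-4}$. Let $\mathbf w,\mathbf w'\in\{\mathtt a,\mathtt b\}^n$ have the same number of $\mathtt b$'s, with $\mathbf w'\notin\{\mathbf w,\pi\mathbf w\}$. After possibly exchanging the names of the letters, there is a power of two $x\in[1,n]$ with the following property. For every $a_0\in\mathbb G\cap(x-\frac14,x)$, there are $a\in\{a_0,-a_0\}$ and an integer $b$ with*
$$2^p<b\le L\Big(1-\frac1{8n}\Big)$$
*such that substituting $a,b$ for $\mathtt a,\mathtt b$ gives the two words different left-to-right sums in $\mathbb G$.*

It remains to realize such summands by a probe, up to the factor $\theta=2^{2-2p}\ge8\omega$. Let $A\ge1$ be the number of $\mathtt a$'s in each word. Use the score $0$ on $\mathtt a$ and $-\zeta$ on $\mathtt b$, where $\zeta$ is the least float with $\zeta\ge\ln(2^{2p-1}/A)$.

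This logarithm lies in $[1,2p]$, so $\zeta$ exceeds it by at most $\rho=p2^{1-p}$. By (F3),
$$(1-2\rho)A2^{1-2p}\le\lceil\exp(-\zeta)\rfloor\le A2^{1-2p}.$$
Even a sum of $n$ such terms is absorbed by $1$. So the denominator is exactly $A$ for both words. By (F3) again, the weight of $\mathtt b$ is $\xi2^{1-2p}$, where
$$1\ge\xi\ge1-4\rho\ge1-\frac1{8n}.$$

The number $A\theta(x-\frac18)$ is a float. By (F3), its rounded product with the weight $1\oslash A$ is $\theta a_0$ for some $a_0\in(x-\frac14,x)$. Take $a$ and $b$ from Lemma 12, and give $\mathtt a$ the value $\pm A\theta(x-\frac18)$, with the sign of $a$.

Let $b'\le L$ be an integer nearest to $b/\xi$. Then $|b'\xi-b|<\frac12$, so the value $2b'$ on $\mathtt b$ gives the product $\theta b$.

This probe is finite on all inputs. If $\mathtt a$ occurs, all products have magnitude at most $1$. If it does not, the sum is at most $2^{p+2}(1+2^{-p-1})^{n+1}<1.5\cdot2^{e_{\max}}$. By Lemma 12, the probe separates the two words. ∎

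## 6 Conclusion

Round-off error can do nearly all the work of a positional encoding. A floating-point transformer needs $\Theta(\log n)$ distinct positional vectors to compute every function of a length-$n$ sequence, which is exponentially fewer than under exact arithmetic. The saving holds in 8-bit formats under left-to-right summation, and under every summation order with $O(\log\log n)$ bits. With no positional encoding and $n\le2^{p/2-4}$, the only constraints are the symmetry between the first two positions and the preservation of equal tokens.

## A Proofs of technical lemmas

### A.1 Proof of Lemma 11

For powers of two $h,h'$ with $2\le h'/h\le2^p$, define the program
$$R(h,h')=\Big(-\tfrac{h'-h}{2},\ \ 3\cdot2^{p-1}h',\ \ -3\cdot2^{p-1}h'\Big).$$
Its last two summands round any $s$ with $|s|\le2^{p-1}h'$ to the nearest multiple of $h'$, with ties going to even multiples.

Suppose that $s$ is a multiple of $h$ and $|s|+(h'-h)/2\le2^ph$. Then the first addition is exact, so the program maps $s$ to $h'\lfloor s/h'\rfloor$. In particular, it maps $0$ to $0$, and $-h$ to $-h'$.

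We take $\mathrm{FLOOR}=R(u,\Gamma/4)$ and $\mathrm{RESET}=(L\Gamma,-L\Gamma,\Gamma)$. The latter works because $\Gamma\oplus L\Gamma=L\Gamma$, by the ties-to-even rule.

For SIGN, let $g=\Gamma/32=2^{2p+E-9}$. Choose powers of two $1=h_0<h_1<\dots<h_t=g$ with $h_1\le2^p$ and $h_{i+1}=2^ph_i$ for $1\le i<t$. Then $2\le t\le3+E/p$. Let SIGN be the concatenation of
$$R(h_0,h_1),\ \dots,\ R(h_{t-1},h_t),\ R(g,\Gamma).$$
It has $3(t+1)\le12+E$ summands. It maps $0$ to $0$, and $-1$ to $-\Gamma$.

Now let $s$ be a nonzero multiple of $\Gamma/4=8g$ with $|s|\le64g$. Every stage before the last fixes $s$.

- In stages with $h'\le2^{-2p}g$, all three summands are absorbed, by (F2).
- In the stage with $h'=2^{-p}g$, the first summand is absorbed. The other two are $\pm3g/2$, and are added exactly.
- In the stage with $h'=g$, the first addition lands in $[s-g/2,s]$. The result is rounded back to $s$, which is an even multiple of $g$.

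The last stage maps $s$ to $\Gamma\lfloor s/\Gamma\rfloor$.

In particular, SIGN maps both $-\Gamma$ and $-1$ to $-\Gamma$, and both $0$ and $\Gamma/4$ to $0$. The assertion for integers in $[-\Gamma,\Gamma/4]$ follows by monotonicity. ∎

### A.2 Proof of Lemma 12

Applying $\pi$ to a word does not change its sum. Using this, and renaming the letters and the words, we may assume one of the following cases.

- **(A)** $\mathbf w$ starts with $\mathtt{bb}$ and $\mathbf w'$ does not. Put $t=2$.
- **(B)** $\mathbf w$ starts with $\mathtt{bab}$ and $\mathbf w'$ starts with $\mathtt{baa}$. Put $t=2$.
- **(C)** The words have a common prefix that starts with $\mathtt b$ and contains $t-1\ge2$ letters $\mathtt b$. It is followed by $\mathtt b$ in $\mathbf w$, and by $\mathtt a$ in $\mathbf w'$.

Indeed, if the first two letters differ as multisets, then one word starts with a repeated letter, which is (A). Otherwise, we can make the first two letters agree. If the longest common prefix consists of just two different letters, we get (B). If not, one of its first two letters occurs in it at least twice, and we get (C).

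Define $h\ge1$ by $2^{h-1}\le t-1<2^h$, and put
$$x=2^{h-1},\qquad b^*=\frac{2^{p+h}}{t-1},\qquad I=\Big[b^*\Big(1-\frac1{4n}\Big),\ b^*\Big(1-\frac1{8n}\Big)\Big].$$
Since $2^p(1+1/n)\le b^*\le L$, every integer in $I$ satisfies the required bounds on $b$. Since $2^p\ge256n^2$, the interval $I$ has length at least $32n$.

**Step 1: The rounding grids do not depend on our choices.** For $i\ge h-1$, put
$$T_i=\lfloor(t-1)2^{i-h}\rfloor+1 .$$
Let $b\in I$ be an integer and let $|a|<x$. We claim that a partial sum $s$ containing $j$ letters $\mathtt b$ satisfies $s<2^{p+i}$ if $j<T_i$, and $s>2^{p+i}$ if $j\ge T_i$.

By (F1) and induction, each step so far contributes at most $\max\{2^h,2j\}\le2n$ to $|s-jb|$. Let $J=(t-1)2^{i-h}$, so that $Jb^*=2^{p+i}$ and $2^h\le4J$. If $j\le J$, then
$$s\le Jb^*\Big(1-\frac1{8n}\Big)+4nJ<Jb^* .$$
If $j>J$, then $j\ge J+\frac12$, because $2J$ is an integer. Since $j\le n$, we get
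$$s\ge jb^*-b^*/4-2n^2>Jb^* .$$
This proves the claim.

Thus, for $T_i\le j<T_{i+1}$, every addition rounds to a multiple of $2^i$. Since $T_h=t$ and $|a|<2^{h-1}$, an $\mathtt a$ after the $t$-th $\mathtt b$ does not change the sum.

Write $s_j$ and $s'_j$ for the sums of $\mathbf w$ and $\mathbf w'$ right after the $j$-th $\mathtt b$. Let $B\ge t$ be the total number of $\mathtt b$'s. Our goal is $s_B\ne s_B'$.

**Step 2: Creating a difference.** In each case, we take the least $b\in I$ in a specified residue class. We obtain either $s_B\ne s'_B$ directly, or an index $i\ge h$ such that
$$T_i\le B,\qquad 2^{i-1}\nmid b,\qquad s_{T_i}\ne s'_{T_i}.\tag{$*$}$$
In cases (A) and (B), we have $x=1$ and $(T_0,\dots,T_4)=(1,2,3,5,9)$, and we take $a=a_0$.

*Case (A).* Take $b\equiv3\pmod4$. Then $s_2=2b$. In $\mathbf w'$, an $\mathtt a$ precedes the second $\mathtt b$, so $s_2'\ge\lceil2b+1\rfloor=2b+2$. This suffices if $B=2$. If $B\ge3$, then $s_3=3b-1$ and $s'_3\ge3b+3$, so $(*)$ holds with $i=2$.

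*Case (B).* Take $b\equiv4\pmod{16}$. Direct computation and monotonicity give the following values for $j\le B$.

| $j$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| grid spacing | 2 | 4 | 4 | 8 | 8 | 8 | 8 | 16 |
| $s_j-jb$ | 0 | 0 | 0 | −4 | −8 | −12 | −16 | −20 |
| lower bound on $s'_j-jb$ | 2 | 4 | 4 | 4 | 8 | 4 | 0 | −4 |

This suffices if $B<9$. Otherwise, $(*)$ holds with $i=4$.

*Case (C).* Here $h\ge2$. Take $b\equiv x/2\pmod x$, and consider both choices $a=\pm a_0$.

All partial sums exceed $2^{p-1}$, where floats are at least $\frac12$ apart, and $0<x-a_0<\frac14$. So each $\mathtt a$ before the $t$-th $\mathtt b$ changes the sum by exactly $\pm x$. The additions of $b$ are exact for $j<T_{h-1}$, and round to multiples of $x$ for $T_{h-1}\le j<t$. This rounding commutes with shifts by multiples of $2x$. Hence, before the $t$-th $\mathtt b$, the partial sums for the two signs are congruent modulo $2x$.

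Let $y_\pm$ be the exact value that is rounded at the $t$-th $\mathtt b$ of $\mathbf w$. Then $y_+\equiv y_-\pmod{2x}$, and both are odd multiples of $x/2$. The corresponding value in $\mathbf w'$ is $y_\pm\pm\Delta x$, where $\Delta\ge1$ is the number of additional $\mathtt a$'s before its $t$-th $\mathtt b$.

One of the intervals $(y_+,y_++x)$ and $(y_--x,y_-)$ contains an odd multiple of $x$. Such a point is a midpoint of the grid of spacing $2x$. For the corresponding sign of $a$, we get $s_t\ne s'_t$. So $(*)$ holds with $i=h$.

**Step 3: Preserving the difference.** Assume $(*)$. Since $2^{i-1}\nmid b$, no addition with $T_i\le j<T_{i+1}$ is a tie. So $s_j-s'_j$ is constant in this range. If $B<T_{i+1}$, we are done.

Otherwise, let $y$ and $y'$ be the exact values that are rounded at the $T_{i+1}$-th $\mathtt b$ of the two words. They differ by a nonzero multiple of $2^i$, and neither is a multiple of $2^i$. So a multiple of $2^i$ lies strictly between them.

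Now replace $b$ by $b+2^i$. By Step 1, all earlier roundings use the same grids as before, and the exact steps in case (C) stay exact. Rounding to a grid finer than $2^i$ commutes with shifts by multiples of $2^i$. So does rounding to the grid $2^i$, because there are no ties. Hence each earlier partial sum with $j$ letters $\mathtt b$ increases by exactly $j2^i$. Both $y$ and $y'$ increase by $T_{i+1}2^i$.

The number $T_{i+1}=(t-1)2^{i+1-h}+1$ is odd. So, for one of the two choices $b$ and $b+2^i$, an odd multiple of $2^i$ lies strictly between the two exact values. They then round to different multiples of $2^{i+1}$, and $(*)$ holds with $i+1$ in place of $i$.

We repeat this step until $B<T_{i+1}$. Each increment satisfies $2^i<T_{i+1}\le n$, so the increments total less than $2n$. The initial $b$ is within $\max\{16,n\}$ of the left end of $I$. Therefore every value of $b$ considered lies in $I$, and the final one gives $s_B\ne s'_B$. ∎
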